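\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\clip}{\operatorname{clip}}

\title{FedNAR beyond Exponential Annealing:\\ A Sharp Weight Decay Threshold for Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedNAR is a federated optimization method that clips the sum of the gradient and the weight decay term in each local step. Its known guarantee requires the weight decay to vanish exponentially fast, and still contains a constant weight decay error. We determine how much adaptive weight decay the method tolerates on smooth non-convex losses. Let $s_t$ be the accumulated learning rate, and let the decay coefficient vary arbitrarily in $[a/s_t,b/s_t]$. For polynomially decreasing learning rates, the worst case is governed by $\kappa=(b-a)^2/(8(a+b))$. Apart from noise and heterogeneity terms, the smallest squared gradient norm of the unregularized loss is $\mathcal O(1/s_T)$ if $\kappa\le1/2$, and is exactly of order $s_T^{-(2-2\kappa)}$ if $1/2\le\kappa<1$. If $\kappa\ge1$, there is a loss on $\R^2$ on which the gradient norm stays bounded away from zero, even with exact gradients and identical clients. In particular, the critical upper envelope for the decay coefficient is $8/s_t$. The upper bounds hold at every clipping threshold, and for $\kappa<1/2$ they give the usual FedAvg rate with linear speedup, up to the unavoidable clipping bias. We also prove that ordinary gradient clipping can fail under the envelope $b/s_t$ for every $b>1$, which separates it from co-clipping.
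\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a shared model by taking several local steps between communication rounds \cite{mcmahan}. These steps usually include weight decay, which pulls the model away from the stationary points of the training loss. Li et al.\ \cite{fednar} observed that FL algorithms are sensitive to this pull. They proposed FedNAR, which clips the gradient and the decay term together, and analyzed it in a framework where the decay may depend on the current gradient and model.

Their main result \cite[Theorem 2]{fednar} assumes that the decay per step is bounded by an exponentially decreasing sequence $u_t$. It states that
\begin{equation}\label{eq:old}
\min_{t\le T}\E\|\nabla F(x^t)\|^2\le \mathcal O(1/T)+\mathcal O\Big(L\lambda_g^2\tau^2C_{\rm wd}^2+L\lambda_g^2\tau l_*^2(\tau\sigma^2+L^2\tau^2A^3+\sigma_g^2)\Big).
\end{equation}
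Here $A$ is the clipping threshold, $l_*$ is the largest local learning rate, and $C_{\rm wd}$ bounds $u_t\|x^t\|$ and $u_t\|x^t\|^2$. The other symbols are defined below. The weight decay error in \eqref{eq:old} does not vanish with $T$, and the bound diverges as $A\to\infty$. Exponential annealing also allows only a finite total amount of decay. It excludes, for example, schedules of order $1/t$, which have been found useful for language models \cite{ferbach}. We therefore ask:

\smallskip
\emph{How slowly can adaptive weight decay be annealed before it slows down, or prevents, convergence on the unregularized loss?}
\smallskip

The answer has two thresholds, and we determine both with their constants.

\paragraph{Our contributions.}
\begin{itemize}
\item We replace exponential annealing by annealing of order $1/t$, and prove a bound with no constant weight decay error and no term that diverges with $A$ (Theorem~\ref{thm:main}). The decay may differ across clients, steps and coordinates, and may depend on the current stochastic gradient.
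\item We construct losses on $\R^2$ showing that the convergence threshold and the exponent of the rate are sharp, for every number of local steps (Theorem~\ref{thm:lower} and Table~\ref{tab}).
\item We show that clipping only the gradient can fail under envelopes for which co-clipping always converges (Proposition~\ref{prop:sep}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst case of $\min_{t<T}\|\nabla F(x^t)\|^2$ with exact gradients, identical clients, polynomially decreasing learning rates, and decay coefficients in $[a/s_t,b/s_t]$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Range of $\kappa$ & Case $a=0$ & Upper bound & Lower bound\\
\midrule
$\kappa<1/2$ & $b<4$ & $\mathcal O(s_T^{-1})$ & $\Omega(s_T^{-1-\epsilon})$ for each $\epsilon>0$\\
$1/2\le\kappa<1$ & $4\le b<8$ & $\mathcal O(s_T^{2\kappa-2})$ & $\Omega(s_T^{2\kappa-2})$\\
$\kappa\ge1$ & $b\ge8$ & $\mathcal O(1)$ (trivial) & $\Omega(1)$\\
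\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The non-convex rate of FedAvg without clipping or decay is established in \cite{scaffold,unified}. Koloskova et al.\ \cite{koloskova} showed that clipped SGD reaches a gradient norm of order $\min\{\sigma,\sigma^2/A\}$, and that this bias is unavoidable. B.~Li et al.\ \cite{boli} analyzed FedAvg with per-step clipping at arbitrary thresholds. Other work obtains exact convergence by changing the algorithm \cite{nbclt}. The clipping bias and the FedAvg rate that appear in our bounds are thus known, and we borrow from \cite{koloskova} the separate treatment of small and large gradients. Our contribution concerns the weight decay.

Convergence of SGD with weight decay on the unregularized loss is studied in \cite{sun,apte}, and for convex losses with decreasing regularization in \cite{kassing}. Gradient-dependent and coordinate-dependent decay rules are proposed in \cite{xie,cautious}. The regularized loss, which we use as an energy, is the standard Lyapunov function for Tikhonov regularization. The closest negative result we know is due to Cominetti et al.\ \cite{cps}: for monotone operators, a regularization parameter of unbounded variation can prevent the trajectory from converging. We are not aware of an earlier sharp threshold for stationarity under adaptive decay. Our lower bound prescribes a trajectory and then interpolates a loss, a method used in \cite{taylor,drori}, and relies on the extension formula of \cite{alm}.

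\section{Preliminaries: federated optimization formulation}
There are $M$ clients with losses $F_i:\R^d\to\R$. The objective is $F=\frac1M\sum_iF_i$, with $F_*=\inf F>-\infty$. As in the analysis of \cite{fednar}, all clients participate in every round. Round $t$ consists of $\tau$ local steps with learning rate $l_t>0$, followed by a server step with learning rate $\lambda_g\ge1$. Given an offset $s_0>0$, the effective and accumulated learning rates are
\[
\eta_t=\lambda_g\tau l_t,\qquad s_t=s_0+\eta_1+\dots+\eta_t .
\]
For $A\in(0,\infty]$, let $\clip$ be the projection onto the ball of radius $A$ centered at the origin. The case $A=\infty$ means no clipping.

We measure stationarity by
\[
\Psi_t=\E\,\psi(\|\nabla F(x^t)\|),\qquad \psi(r)=r\min\{r,A\}.
\]
Without clipping, $\Psi_t$ is the expected squared gradient norm. In general,
\[
\E\|\nabla F(x^t)\|\le\sqrt{\Psi_t}+\frac{\Psi_t}{A},\qquad
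\E\min_{0\le t<T}\|\nabla F(x^t)\|^2\le\max\Big\{1,\frac{\|\nabla F(x^0)\|}{A}\Big\}\min_{0\le t<T}\Psi_t .
\]
The second inequality holds because the smallest gradient norm is at most the initial one.

\section{An illustrative study of weight decay}\label{sec:ill}
This section is informal motivation, and no proof depends on it. Consider the flow $x'=-\nabla F(x)-w(s)x$ with $|w-v|\le\rho$, where $v=(a+b)/(2s)$ and $\rho=(b-a)/(2s)$. Put $V=F-F_*+\frac v2\|x\|^2$ and $p=\|\nabla F+vx\|$. Then
\[
V'\le-p^2+p\rho\|x\|+\frac{v'}2\|x\|^2\le\Big(\frac{\rho^2}4+\frac{v'}2\Big)\|x\|^2=\frac{2\kappa-1}{s}\cdot\frac v2\|x\|^2 .
\]
For $\kappa\ge1/2$, this allows $\|x\|$ to grow like $s^\kappa$. The decay force $w\|x\|$ is then of order $s^{\kappa-1}$.

To see how such growth can occur, take $a=0$, $b=8$ and $\|x\|\approx s$. For three quarters of each short cycle, the decay is off and the model moves outward, down a slope of size $2$ at speed $2$. For the last quarter, a decay force of size $8$ pulls it inward along a neighboring path, up a slope of size $6$ at speed $2$. The loss changes at the average rate $-\frac34\cdot4+\frac14\cdot12=0$. The average outward speed is $\frac34\cdot2-\frac14\cdot2=1$, which maintains $\|x\|\approx s$. The cycle can therefore repeat forever without the gradient becoming small. The mechanism resembles a periodically forced ratchet \cite{magnasco}.

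\section{FedNAR and its sharp convergence analysis}
\subsection{A general federated optimization framework}
Algorithm~\ref{alg} is FedNAR with an adaptive decay coefficient, which may be a scalar or a matrix. The choice $w_k^{t,i}=u_t/l_t$ gives the co-clipping rule of \cite{fednar}.

\begin{algorithm}[h]
\caption{Round $t$ of FedNAR with adaptive weight decay}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0^{t,i}=x^{t-1}$ for every client $i$.
\FOR{$k=0,\dots,\tau-1$ and $i=1,\dots,M$}
\STATE Draw a stochastic gradient $g_k^{t,i}$ of $F_i$ at $x_k^{t,i}$.
\STATE Choose $w_k^{t,i}\in\R^{d\times d}$ as any measurable function of the history, including $g_k^{t,i}$.
\STATE Set $x_{k+1}^{t,i}=x_k^{t,i}-l_t\clip(g_k^{t,i}+w_k^{t,i}x_k^{t,i})$.
\ENDFOR
\STATE Set $x^t=x^{t-1}+\frac{\lambda_g}M\sum_i(x_\tau^{t,i}-x^{t-1})$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
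We keep the three assumptions of \cite{fednar}. All proofs are in Appendix~\ref{app}.

\begin{assumption}[Smoothness]\label{as1}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Noise]\label{as2}
Order the gradient queries lexicographically by $(t,k,i)$. Conditionally on everything that precedes it, $g_k^{t,i}$ has mean $\nabla F_i(x_k^{t,i})$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{as3}
For all $x$, $\frac1M\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2$.
\end{assumption}

Of the decay rule we require only that it stays in a band.

\begin{condition}\label{cond}
There are deterministic numbers $L\ge v_0\ge v_1\ge\dots>0$ and $\rho_t\in[0,v_t]$ such that $\|w_k^{t,i}-v_tI\|_{\rm op}\le\rho_t$ for all $t,i,k$.
\end{condition}

Let $\bar\sigma^2=\sigma^2+\sigma_g^2$ and $\beta=\min\{\bar\sigma,\bar\sigma^2/A\}$. Define
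\[
\varepsilon_t=\underbrace{\beta}_{\text{clipping bias}}+\underbrace{Ll_t(\tau\sigma_g+\sqrt\tau\,\sigma)}_{\text{client drift}}+\underbrace{\sigma\sqrt{L\eta_t/(M\tau)}}_{\text{sampling noise}},\qquad \zeta_t=\sqrt{\psi(\varepsilon_t)},
\]
and the energy $V_t=F(x^t)-F_*+\frac{v_t}2\|x^t\|^2$. In this subsection $K=2^{10}$, and $c_0,C_0,C$ are positive absolute constants. The value of $C$ may change between occurrences.

The first step is a bound for one round. Its essential feature is that the coefficient $1/4$ from Section~\ref{sec:ill} survives clipping, noise and local updates.

\begin{lemma}\label{lem:round}
Suppose Assumptions~\ref{as1}--\ref{as3} and Condition~\ref{cond} hold, and $L\eta_t\le c_0$ for all $t$. Put
\[
p_t=\|\nabla F(x^{t-1})+v_tx^{t-1}\|,\qquad R_t=\rho_t\|x^{t-1}\|,\qquad \hat p_t=p_t\mathbf 1\{p_t>K(R_t+\varepsilon_t)\}.
\]
Then, conditionally on the first $t-1$ rounds,
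\[
\E_{t-1}V_t\le V_{t-1}-\frac{v_{t-1}-v_t}2\|x^{t-1}\|^2+\eta_t\Big[\frac{1+C_0L\eta_t}4R_t^2+C_0(R_t\zeta_t+\zeta_t^2)-\frac{\psi(\hat p_t)}{24}\Big].
\]
\end{lemma}

Summing this inequality controls the norm of the global model and its gradient for an arbitrary band.

\begin{theorem}\label{thm:energy}
Under the hypotheses of Lemma~\ref{lem:round}, define
\begin{gather*}
\gamma_t=\frac{\big[\frac12(1+C_0L\eta_t)\eta_t\rho_t^2-(v_{t-1}-v_t)\big]_+}{v_{t-1}},\qquad \Gamma_{t,T}=\prod_{t<j\le T}(1+\gamma_j),\\
\mathcal E_T=\Gamma_{0,T}V_0+\sum_{t=1}^T\Gamma_{t,T}\eta_t\zeta_t^2+\Big(\sum_{t=1}^T\eta_t\zeta_t\rho_t\sqrt{\Gamma_{t,T}/v_{t-1}}\Big)^2 .
\end{gather*}
Then $\E\|x^T\|^2\le C\mathcal E_T/v_T$. Moreover, for $1\le t_0\le T$ and $H=\sum_{t=t_0}^T\eta_t$,
\begin{equation}\label{eq:window}
\frac1H\sum_{t=t_0}^T\eta_t\Psi_{t-1}\le C\Big(\frac1H+v_{t_0}\Big)\mathcal E_T+\frac CH\sum_{t=t_0}^T\eta_t\zeta_t^2 .
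\end{equation}
\end{theorem}

Now fix $0\le a\le b$ with $b>0$, and let $s_0\ge b/L$. We say that the decay lies in the \emph{harmonic band} $[a,b]$ if Condition~\ref{cond} holds with
\[
v_t=\frac{a+b}{2s_t},\qquad\rho_t=\frac{b-a}{2s_t}.
\]
For scalar decay this means $a/s_t\le w_k^{t,i}\le b/s_t$. Recall that
\[
\kappa=\frac{(b-a)^2}{8(a+b)} .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as1}--\ref{as3} hold, $L\eta_t\le c_0$ for all $t$, and the decay lies in a harmonic band with $\kappa<1$. Let $\max\{\frac12,\kappa\}\le\alpha<1$. For every $A\in(0,\infty]$ and every $T$ with $s_T\ge2s_0$,
\[
\min_{0\le t<T}\Psi_t\le C(1+b)e^{2Q_T}\Bigg[\underbrace{\frac{V_0}{s_0}\Big(\frac{s_0}{s_T}\Big)^{2-2\alpha}}_{\text{optimization and weight decay}}+\underbrace{\frac1{(1-\alpha)^2}\sum_{t=1}^T\pi_t\psi(\varepsilon_t)}_{\text{noise and heterogeneity}}\Bigg].
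\]
Here the weights $\pi_t=(1-\alpha)s_T^{\alpha-1}\eta_ts_t^{-\alpha}$ sum to at most $1$, and
\[
Q_T=\sum_{t=1}^T\big[\kappa(1+C_0L\eta_t)-\alpha\big]_+\frac{\eta_t}{s_t}.
\]
\end{theorem}

The discretization factor $e^{2Q_T}$ is harmless for the usual learning rate schedules.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose $\sum_t\eta_t=\infty$.
\begin{enumerate}
\item[(i)] If $\bar\sigma=0$ and $\sum_t\eta_t^2/s_t<\infty$, then $\min_{t<T}\Psi_t=\mathcal O\big(s_T^{-\min\{1,\,2-2\kappa\}}\big)$.
\item[(ii)] If $\eta_t\to0$, then $\liminf_t\Psi_t\le C(1+b)\psi(\beta)/(1-\kappa)^2$. This is zero if $A=\infty$ or $\bar\sigma=0$.
\item[(iii)] If $\kappa<1/2$, then for all large $T$ a suitable constant learning rate gives
\[
\min_{t<T}\Psi_t\le C_{a,b}\bigg[\frac{LV_0}T+\sigma\sqrt{\frac{LV_0}{M\tau T}}+\Big(\frac{LV_0(\sigma_g+\sigma/\sqrt\tau)}{\lambda_gT}\Big)^{2/3}+\psi(\beta)\bigg],
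\]
where $C_{a,b}$ depends only on $a$ and $b$.
\end{enumerate}
\end{corollary}

\paragraph{Discussions.}
In contrast with \eqref{eq:old}, the only term left in the limit is the clipping bias, which is present even without weight decay \cite{koloskova}. The first three terms in (iii) are the usual FedAvg rate, with $V_0$ in place of the initial loss gap. The proof of \eqref{eq:old} divides by an assumed lower bound on the effective step size after clipping, and we need no such bound. Part (ii) is proved by restarting the analysis at a late round. For bounded decay it therefore suffices that the band holds eventually. This covers exponential annealing with polynomially decreasing learning rates.

\subsection{Matching lower bounds}
The next result uses the original FedNAR rule, with one prescribed scalar $u_t=l_tw_t$ per round.

\begin{theorem}\label{thm:lower}
Fix $0\le a\le b$ with $b>0$, and $\tau\ge1$. Let $\alpha\in[1/3,1]$ satisfy $\alpha\le\kappa$ or $\alpha<1/2$. There is a constant $s_*=s_*(a,b,\alpha,\tau)$ with the following property.

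Let $L,\Delta>0$, $A\in(0,\infty]$, $\lambda_g\ge1$ and $s_0\ge s_*/L$. Let $l_t$ be nonincreasing, with $L\eta_1\le1$ and $\sum_t\eta_t=\infty$. Then there are an $L$-smooth $F:\R^2\to\R$ that is bounded below, a point $x^0$ with $V_0\le\Delta$, scalars $w_t\in[a/s_t,b/s_t]$, and $c>0$, such that Algorithm~\ref{alg} with $F_i=F$, exact gradients and $w_k^{t,i}=w_t$ satisfies
\[
\|\nabla F(x^t)\|\ge c\,s_t^{\alpha-1}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The three rows of Table~\ref{tab} follow from Corollary~\ref{cor}(i) and from Theorem~\ref{thm:lower} with $\alpha$ close to $1/2$, $\alpha=\kappa$ and $\alpha=1$, respectively. In each case one loss serves for all horizons $T$.

\subsection{Understanding the threshold}
\paragraph{Choice of the envelope.}
Let $l_t=l_1t^{-\chi}$ with $0<\chi<1$. Then $\sum_t\eta_t^2/s_t<\infty$ and $l_t/s_t\sim(1-\chi)/(\lambda_g\tau t)$. In the notation of \cite{fednar}, the critical envelope for the decay per step is
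\[
u_t^{\rm crit}=\frac{8(1-\chi)}{\lambda_g\tau t}.
\]
If $\limsup_t u_t/u_t^{\rm crit}<1$, then every rule with $0\le l_tw_k^{t,i}\le u_t$ converges in the sense of Corollary~\ref{cor}(ii). If $u_t>0$ and $\liminf_t u_t/u_t^{\rm crit}>1$, then $8l_t/s_t\le u_t$ for all $t$ once $s_0$ is large, so some such rule fails by Theorem~\ref{thm:lower}. The safe amount of decay is thus inversely proportional to the number of local steps.

\paragraph{Monotone schedules.}
Failure requires the coefficient to fluctuate. If it is a prescribed positive scalar that decreases to zero, Theorem~\ref{thm:energy} applies with $\rho_t=0$ and $\gamma_t=0$. Suppose that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t\zeta_t^2<\infty$. Letting $T\to\infty$ and then $t_0\to\infty$ in \eqref{eq:window} gives $\liminf_t\Psi_t=0$, however slowly the coefficient decreases.

\paragraph{Comparison with gradient clipping.}
The baseline in \cite{fednar} clips the gradient and adds the decay afterwards:
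\begin{equation}\label{eq:base}
x_{k+1}^{t,i}=x_k^{t,i}-l_t\big(\clip(g_k^{t,i})+w_tx_k^{t,i}\big).
\end{equation}

\begin{proposition}\label{prop:sep}
Let $b>1$, $A<\infty$ and $s_0>0$, and let $L,\tau,\lambda_g,l_t$ be as in Theorem~\ref{thm:lower}. There are an $L$-smooth $F:\R^2\to\R$ that is bounded below, a point $x^0$, and scalars $w_t\in[0,b/s_t]$, such that the local step \eqref{eq:base} with identical clients and exact gradients gives $\|\nabla F(x^t)\|\ge A$ for all $t$.
\end{proposition}

For $1<b<8$ and $\eta_t\to0$, co-clipping gives $\liminf_t\|\nabla F(x^t)\|=0$ on the same loss, from the same point and with the same schedule.

\section{Limitation}
We analyze the co-clipped update with full participation, $\lambda_g\ge1$ and $L\eta_t\le c_0$. We do not treat the arbitrary learning rate functions allowed in the framework of \cite{fednar}. The thresholds are exact for vanishing learning rates. For a fixed learning rate, our upper bound involves $\kappa(1+C_0L\eta)$ while our lower bound involves $\kappa$. The lower bounds are worst-case statements about the dependence on $s_T$, and we do not claim that the dependence on $b$ or $1-\kappa$ is optimal. We also do not address generalization.

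\section{Conclusion}
FedNAR does not need exponential annealing. With polynomially decreasing learning rates, adaptive decay below $4/s_t$ preserves the noiseless rate of the method without decay. Under the envelope $b/s_t$ with $4<b<8$, the worst-case rate slows to $s_T^{b/4-2}$, and at $b=8$ convergence can fail. Finding the exact thresholds for large constant learning rates and for methods with momentum remains open.

\appendix
\section{Supplementary proofs}\label{app}
We use two elementary facts throughout. The map $\clip$ is $1$-Lipschitz, and
\[
\|\clip(y)-y\|=(\|y\|-A)_+\le\min\{\|y\|,\|y\|^2/A\}.
\]
The function $\psi$ is increasing and satisfies $\psi(\lambda r)\le\lambda^2\psi(r)$ for $\lambda\ge1$. Hence $\psi(r_1+r_2+r_3)\le9\sum_j\psi(r_j)$. All second moments below are finite, by induction over the steps.

\subsection{Proof of Lemma~\ref{lem:round} and Theorem~\ref{thm:energy}}
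\subsubsection{Two estimates for clipped vectors}
\begin{lemma}\label{lem:clip}
Let $P$ be a fixed vector and $p=\|P\|$. Let $\xi,z$ be random vectors, possibly dependent, with $\E\xi=0$, $\E\|\xi\|^2\le\bar\sigma^2$ and $\|z\|\le R$. Let $\varepsilon\ge\beta$ and $J=\langle P,\E\clip(P+z+\xi)\rangle$. Then
\[
J\ge\begin{cases}\psi(p)/12,& p>K(R+\varepsilon),\\ -R^2/4-K\varepsilon(R+\varepsilon),& p\le K(R+\varepsilon).\end{cases}
\]
\end{lemma}
\begin{proof}
We may assume $p>0$. Write $y=P+z+\xi$ and $\bar P=P/p$.

Suppose first that $p+R\le A/2$. Then
\[
\|\clip(y)-y\|\le(\|\xi\|-A/2)_+\le\min\{\|\xi\|,\|\xi\|^2/(2A)\},
\]
so $J\ge p(p-R-\varepsilon)$. This is at least $p^2/2$ when $p>K(R+\varepsilon)$, and is always at least $-(R+\varepsilon)^2/4$. Both claims follow.

Now suppose $p+R>A/2$. The definition of $\beta$ gives $\bar\sigma^2\le\varepsilon(\varepsilon+A)$.

Let $p\le K(R+\varepsilon)$. Clipping multiplies $y$ by a number in $[0,1]$, so
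\[
\langle\bar P,\clip(y)\rangle\ge\min\{0,\langle\bar P,y\rangle\}\ge-(R-\langle\bar P,\xi\rangle-p)_+ .
\]
Since $p(u-p)_+\le u^2/4$ for every real $u$,
\[
-J\le\tfrac14\E(R-\langle\bar P,\xi\rangle)^2\le\tfrac14(R^2+\bar\sigma^2).
\]
Also $A<2(K+1)(R+\varepsilon)$, so $\bar\sigma^2\le(2K+3)\varepsilon(R+\varepsilon)$. This proves the second claim.

Let $p>K(R+\varepsilon)$. Then $A\le3p$ and $\bar\sigma^2\le4p^2/K$. By Markov's inequality, $\|\xi\|\le p/4$ with probability at least $1-64/K=15/16$. On this event $\langle\bar P,y\rangle\ge p/2$ and $\|y\|\le3p/2$, so
\[
\langle\bar P,\clip(y)\rangle\ge\min\{p/2,A/3\}\ge A/6 .
\]
Off this event the inner product is at least $-A$. Hence $J\ge pA(\frac{15}{96}-\frac1{16})\ge\psi(p)/12$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\xi_1,\dots,\xi_N$ be adapted random vectors with deterministic conditional means $h_j$ and conditional variances at most $\sigma^2$. If $\sum_jh_j=0$ and $\frac1N\sum_j\|h_j\|^2\le\sigma_g^2$, then
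\[
\Big\|\frac1N\sum_j\clip(\xi_j)\Big\|_{L^2}\le\beta+\frac\sigma{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Put $\sigma_j^2=\sigma^2+\|h_j\|^2$. The conditional mean of $\clip(\xi_j)$ is within $\min\{\sigma_j,\sigma_j^2/A\}$ of $h_j$. The average of these conditional means therefore has norm at most $\beta$. The conditional variance of $\clip(\xi_j)$ is at most $\sigma^2$, because $\|\clip(\xi_j)-\clip(h_j)\|\le\|\xi_j-h_j\|$. Orthogonality of martingale differences gives the result.
\end{proof}

\subsubsection{One round}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on the first $t-1$ rounds and drop the index $t$. Write $x=x^{t-1}$, $P=\nabla F(x)+vx$ and $q=L\eta$, so that $L\tau l\le q\le c_0$. The vector clipped by client $i$ at step $k$ is $P+z_{ik}+\xi_{ik}+e_{ik}$, where
\begin{align*}
z_{ik}&=(w_k^i-vI)x, & \xi_{ik}&=\nu_{ik}+h_i,\\
\nu_{ik}&=g_k^i-\nabla F_i(x_k^i), & h_i&=\nabla F_i(x)-\nabla F(x),\\
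e_{ik}&=\nabla F_i(x_k^i)-\nabla F_i(x)+w_k^i(x_k^i-x).
\end{align*}
Condition~\ref{cond} gives $\|z_{ik}\|\le R$ and $\|w_k^i\|_{\rm op}\le2L$. In particular, $\|e_{ik}\|\le3L\|x_k^i-x\|$.

\emph{Client drift.} Let $\delta_i=\max_{k<\tau}\|e_{ik}\|_{L^2}$ and $\delta=\frac1M\sum_i\delta_i$. Each clipped vector is within $p+R+\|h_i\|+\|e_{ik}\|$ of $\clip(\nu_{ik})$. Applying Lemma~\ref{lem:avg} to the partial sums of $\clip(\nu_{ik})$ over $k$ gives
\[
\delta_i\le3L\tau l\big(p+R+\|h_i\|+\delta_i+\beta+\sigma/\sqrt\tau\big).
\]
For $c_0\le1/6$ we can absorb $\delta_i$ and average over $i$. Together with $\|x_k^i-x\|\le\tau lA$, this yields
\begin{equation}\label{eq:drift}
\delta\le\min\{3qA,\ 6q(p+R)+6\varepsilon\}.
\end{equation}

\emph{Global update.} We have $x^t=x-\eta D$, where $D$ is the average of the $M\tau$ clipped vectors. Compare each of them with $\clip(\xi_{ik})$. Lemma~\ref{lem:avg} and \eqref{eq:drift} give
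\[
\|D\|_{L^2}\le p+R+\delta+\beta+\frac{\sigma}{\sqrt{M\tau}}\le7(p+R+\varepsilon)+\frac\sigma{\sqrt{M\tau}} .
\]
Since $\|D\|\le A$ and $q\sigma^2/(M\tau)\le\varepsilon^2$,
\begin{equation}\label{eq:second}
q\,\E\|D\|^2\le\min\{qA^2,\ 98q(p+R+\varepsilon)^2+2\varepsilon^2\}.
\end{equation}

\emph{Descent.} The function $\Phi=F+\frac v2\|\cdot\|^2$ is $2L$-smooth, and $\nabla\Phi(x)=P$. For a uniformly random index $(i,k)$, the pair $(\xi_{ik},z_{ik})$ satisfies the hypotheses of Lemma~\ref{lem:clip}. With the corresponding $J$,
\begin{equation}\label{eq:descent}
Z:=\frac{\E\Phi(x^t)-\Phi(x)}\eta\le-\langle P,\E D\rangle+q\E\|D\|^2\le-J+p\delta+q\E\|D\|^2 .
\end{equation}
There are three cases.
\begin{itemize}
\item Let $p>K(R+\varepsilon)$. Then \eqref{eq:drift} gives $p\delta\le(12q+6/K)\psi(p)$, and \eqref{eq:second} gives $q\E\|D\|^2\le(392q+2/K^2)\psi(p)$. For small $c_0$,
\[
Z\le-\big(\tfrac1{12}-\tfrac7K-404q\big)\psi(p)\le-\psi(p)/24 .
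\]
\item Let $p\le K(R+\varepsilon)$ and $\varepsilon\le A$. Then $\zeta=\varepsilon$, and Lemma~\ref{lem:clip} with \eqref{eq:drift} and \eqref{eq:second} gives
\[
Z\le R^2/4+CqR^2+C(R\zeta+\zeta^2).
\]
\item Let $p\le K(R+\varepsilon)$ and $\varepsilon>A$. Then $\zeta^2=A\varepsilon\ge A^2$, and the first inequality in \eqref{eq:descent} gives
\[
Z\le pA+qA^2\le(K+1)(R\zeta+\zeta^2).
\]
\end{itemize}
The lemma follows because $V_t=\Phi(x^t)-F_*$ and $\Phi(x)-F_*=V_{t-1}-\frac12(v_{t-1}-v_t)\|x\|^2$.
\end{proof}

\subsubsection{Summation over rounds}
\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $Y_t=\E V_t/\Gamma_{0,t}$. Use $\|x^{t-1}\|^2\le2V_{t-1}/v_{t-1}$ in Lemma~\ref{lem:round}, take expectations, and apply Jensen's inequality to the term $R_t\zeta_t$. This gives
\[
Y_t+\frac{\eta_t\E\psi(\hat p_t)}{24\,\Gamma_{0,t}}\le Y_{t-1}+C\frac{\eta_t\zeta_t\rho_t}{\sqrt{v_{t-1}\Gamma_{0,t}}}\sqrt{Y_{t-1}}+C\frac{\eta_t\zeta_t^2}{\Gamma_{0,t}} .
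\]
Let $Y^*$ be the maximum over $0\le t\le T$ of $Y_t+\sum_{j\le t}\eta_j\E\psi(\hat p_j)/(24\Gamma_{0,j})$. Summation gives
\[
Y^*\le V_0+C\sum_{t=1}^T\frac{\eta_t\zeta_t^2}{\Gamma_{0,t}}+C\sqrt{Y^*}\sum_{t=1}^T\frac{\eta_t\zeta_t\rho_t}{\sqrt{v_{t-1}\Gamma_{0,t}}} .
\]
By Young's inequality, $\Gamma_{0,T}Y^*\le C\mathcal E_T$. Since $\Gamma_{0,t}$ is nondecreasing in $t$,
\begin{equation}\label{eq:both}
\max_{t\le T}\E V_t+\sum_{t=1}^T\eta_t\E\psi(\hat p_t)\le C\mathcal E_T .
\end{equation}
This proves the norm bound.

Next, $\rho_t\le v_t$ implies $\|\nabla F(x^{t-1})\|\le\hat p_t+(K+1)v_t\|x^{t-1}\|+K\varepsilon_t$. Also $v_t^2\|x^{t-1}\|^2\le2v_tV_{t-1}$. Hence
\[
\Psi_{t-1}\le C\big(\E\psi(\hat p_t)+v_t\E V_{t-1}+\zeta_t^2\big).
\]
Averaging with weights $\eta_t/H$ and using \eqref{eq:both} gives \eqref{eq:window}. The same proof applies to a random initial point, with $\E V_0$ in place of $V_0$.
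\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the harmonic band,
\[
\frac{v_{t-1}-v_t}{v_{t-1}}=\frac{\eta_t}{s_t}\le\log\frac{s_t}{s_{t-1}},\qquad \frac{\rho_t^2}{v_{t-1}}\le\frac{4\kappa}{s_t}.
\]
Therefore $\gamma_t\le[2\kappa(1+C_0L\eta_t)-1]_+\,\eta_t/s_t$. Since $2\alpha-1\ge0$, it follows that $\Gamma_{t,T}\le e^{2Q_T}(s_T/s_t)^{2\alpha-1}$. Thus
\[
e^{-2Q_T}\frac{\mathcal E_T}{s_T}\le\frac{V_0}{s_0}\Big(\frac{s_0}{s_T}\Big)^{2-2\alpha}+s_T^{2\alpha-2}\sum_t\eta_ts_t^{1-2\alpha}\zeta_t^2+\frac{4\kappa}{(1-\alpha)^2}\Big(\sum_t\pi_t\zeta_t\Big)^2 .
\]
Comparison with $\int_0^{s_T}s^{-\alpha}\,ds$ shows that $\sum_t\pi_t\le1$. The second term on the right is at most $(1-\alpha)^{-1}\sum_t\pi_t\zeta_t^2$, because $s_t\le s_T$. The third is at most $4(1-\alpha)^{-2}\sum_t\pi_t\zeta_t^2$, by Cauchy--Schwarz.

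Apply \eqref{eq:window} with the first $t_0$ such that $s_{t_0}>s_T/2$. As $s_T\ge2s_0$, we have $t_0\ge1$, $H\ge s_T/2$ and $v_{t_0}\le2b/s_T$. The last sum in \eqref{eq:window} is controlled by $\eta_t/H\le2\pi_t/(1-\alpha)$. Combining these bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\alpha_*=\max\{1/2,\kappa\}$.

(i) Take $\alpha=\alpha_*$. Then $\varepsilon_t=0$ and $Q_T\le C_0L\sum_t\eta_t^2/s_t<\infty$.

(ii) Take $\alpha=(1+\alpha_*)/2$, so that $\alpha>\kappa$ and $1-\alpha\ge(1-\kappa)/4$. For all large $t_1$, the summands of $Q_T$ with $t>t_1$ vanish. Apply Theorem~\ref{thm:main} from round $t_1$ on, with $s_{t_1}$ and $\E V_{t_1}$ in place of $s_0$ and $V_0$. As $T\to\infty$, each fixed weight $\pi_t$ tends to zero, while $\varepsilon_t\to\beta$. Hence $\inf_{t\ge t_1}\Psi_t\le C(1+b)\psi(\beta)/(1-\kappa)^2$ for all large $t_1$.

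(iii) Take $\alpha=1/2$ and $c_1=\min\{c_0,(1-2\kappa)/C_0\}$. If $L\eta\le c_1$, then $\kappa(1+C_0L\eta)\le2\kappa(1-\kappa)\le1/2$, so $Q_T=0$. Put $\tilde\sigma=\sigma_g+\sigma/\sqrt\tau$. For $\eta T\ge s_0$, the theorem gives
\[
\min_{t<T}\Psi_t\le C(1+b)\Big[\frac{V_0}{\eta T}+\frac{L\eta\sigma^2}{M\tau}+\frac{L^2\eta^2\tilde\sigma^2}{\lambda_g^2}+\psi(\beta)\Big].
\]
If $V_0=0$, then $\Psi_0=0$ and there is nothing to prove. Otherwise choose
\[
\eta=\min\Big\{\frac{c_1}L,\ \Big(\frac{V_0M\tau}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac{V_0\lambda_g^2}{L^2\tilde\sigma^2T}\Big)^{1/3}\Big\},
\]
which satisfies $\eta T\ge s_0$ for all large $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following result \cite[Theorem 3.4]{alm}. Let $E\subset\R^2$ be any nonempty set, and let $f:E\to\R$ and $g:E\to\R^2$ satisfy
\begin{equation}\label{eq:wells}
f(z')\le f(z)+\tfrac12\langle g(z)+g(z'),z'-z\rangle+\tfrac14\|z'-z\|^2-\tfrac14\|g(z')-g(z)\|^2
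\end{equation}
for all $z,z'\in E$. Put $\phi(x)=\inf_{z\in E}\{f(z)+\langle g(z),x-z\rangle+\frac12\|x-z\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then
\[
F=\operatorname{conv}\big(\phi+\tfrac12\|\cdot\|^2\big)-\tfrac12\|\cdot\|^2
\]
is $1$-smooth, with $F=f$ and $\nabla F=g$ on $E$. The function $\inf\phi+\frac12\|\cdot\|^2$ is a convex minorant of $\phi+\frac12\|\cdot\|^2$, so we also have
\begin{equation}\label{eq:below}
\inf F\ge\inf\phi=\inf_{z\in E}\big\{f(z)-\tfrac12\|g(z)\|^2\big\}.
\end{equation}

Multiplying $l_t,s_t$ by $L$ and dividing $F,w_t,A,\Delta$ by $L$ leaves the iterates unchanged. We may therefore assume $L=1$. In Steps 1--4, all constants depend only on $a,b,\alpha,\tau$, and $s_0$ is large in terms of them. We ignore clipping until Step 5. Write $\bar v=(a+b)/2$.

\paragraph{Step 1: a reference curve.}
We first define functions $U$ and $\omega$ on $[s_0,\infty)$. If $\alpha<1/2$, set $U\equiv\alpha$ and $\omega\equiv\bar v$.

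If $1/2\le\alpha\le\kappa$, set $m=\sqrt{\alpha\bar v}$. Since $\kappa\bar v=(b-a)^2/16$, we have
\[
2m\le(b-a)/2\le\bar v,\qquad \alpha=m^2/\bar v\le m/2 .
\]
On each block $I_n=[n^2,(n+1)^2]$, let $U$ be continuous and piecewise linear, as follows. It equals $-m$ at first, rises to $m$ over a ramp of length $\sqrt n$, stays at $m$, and returns to $-m$ over the last $\sqrt n$ units of the block. Place the first ramp so that the mean of $U$ on $I_n$ is $\alpha-n^{-1/8}$. This is possible for large $n$: as the ramp moves, the mean varies continuously between values within $\mathcal O(n^{-1/2})$ of $-m$ and $m$. Set $\omega=\bar v-2U$.

In both cases $U$ is bounded, $\omega\in[a,b]$, $U+\omega\ge\bar v/2$, and $|U'|+|\omega'|\le Cs^{-1/4}$ almost everywhere. Define $X=(X_1,X_2)$ and $G$ by
\[
X_1(s)=s^\alpha\exp\int_{s_0}^s\frac{U(u)-\alpha}u\,du,\qquad X_2(s)=s^{\alpha-1/16},\qquad G=-X'-\frac\omega sX .
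\]
A full block contributes $\mathcal O(n^{-9/8})$ to the integral, and a partial block contributes $\mathcal O(1/n)$. Hence $s^\alpha/2\le X_1\le2s^\alpha$ for large $s_0$. Since $X_1'=UX_1/s$, the first coordinate of $G$ is $-(U+\omega)X_1/s$. It follows that
\begin{equation}\label{eq:curve}
\|X'\|\le Cs^{\alpha-1},\qquad cs^{\alpha-1}\le\|G\|\le Cs^{\alpha-1},\qquad \|X''\|+\|G'\|\le Cs^{\alpha-5/4},
\end{equation}
where $X'$ and $G$ are locally Lipschitz and the last bound holds almost everywhere.

\paragraph{Step 2: the iterates.}
Set $x^t=X(s_t)$, $w_t=\omega(s_t)/s_t$ and $S_{t,k}=\sum_{j=0}^{k-1}(1-l_tw_t)^j$. Define
\begin{equation}\label{eq:Gt}
G_t=-w_tx^{t-1}-\frac{x^t-x^{t-1}}{\lambda_gl_tS_{t,\tau}} .
\end{equation}
Suppose every query in round $t$ returns $G_t$. Each local step then multiplies the vector $G_t+w_tx_k^t$ by $1-l_tw_t$. The local iterates are therefore
\[
x_k^t=x^{t-1}+\frac{S_{t,k}}{\lambda_gS_{t,\tau}}(x^t-x^{t-1}),
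\]
and the server step produces exactly $x^t$.

For large $s_0$, we have $\tau l_tw_t\le b\eta_t/s_t\le1/2$. Thus $S_{t,\tau}-S_{t,\tau-1}\ge1/2$ and $S_{t,\tau}\le\tau$. The query points $x_0^t,\dots,x_{\tau-1}^t$ consequently lie in the first $1-1/(2\tau)$ fraction of the segment from $x^{t-1}$ to $x^t$. Also $\lambda_gl_tS_{t,\tau}=\eta_t(1+\mathcal O(\eta_t/s_t))$, so \eqref{eq:curve} gives
\begin{equation}\label{eq:disc}
\|G_t-G(s)\|\le C\eta_ts_t^{\alpha-5/4}\qquad\text{for }s\in[s_{t-1},s_t].
\end{equation}

Let $E$ be the set of all query points. They are distinct, because their second coordinates increase strictly. For a query point $z$ of round $t$, prescribe
\[
g(z)=G_t,\qquad f(z)=f_{t-1}+\langle G_t,z-x^{t-1}\rangle,\qquad\text{where } f_t=\sum_{j=1}^t\langle G_j,x^j-x^{j-1}\rangle .
\]

\paragraph{Step 3: the interpolation condition.}
For two points of the same round, \eqref{eq:wells} is immediate. Let $z$ and $z'$ belong to rounds $t<t'$. Put $\bar s=s_{t'-1}$ and $h=\bar s-s_{t-1}$, so that $h\ge\eta_t\ge\eta_{t'}$. For $0<\mu\le1$,
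\begin{equation}\label{eq:power}
h\bar s^{\,\mu-1}\le\int_{\bar s-h}^{\bar s}u^{\mu-1}\,du\le\mu^{-1}h\bar s^{\,\mu-1}.
\end{equation}
We use \eqref{eq:power} three times.
\begin{itemize}
\item With $\mu=\alpha-1/4$, the bounds \eqref{eq:curve} and \eqref{eq:disc} give $\|G_j-G_t\|\le Ch\bar s^{\,\alpha-5/4}$ for $t\le j\le t'$. Here the error \eqref{eq:disc} of a round $j<t'$ is at most $C\int_{s_{j-1}}^{s_j}u^{\alpha-5/4}\,du$, and for round $t'$ we use $\eta_{t'}\le h$.
\item With $\mu=\alpha$, the polygon through $x^{t-1},\dots,x^{t'}$ has length at most $Ch\bar s^{\,\alpha-1}$.
\item With $\mu=\alpha-1/16$, the location of the query points gives
\[
\|z'-z\|\ge\frac{X_2(\bar s)-X_2(\bar s-h)}{2\tau}\ge ch\bar s^{\,\alpha-17/16}.
\]
\end{itemize}
The quantity $f(z')-f(z)-\langle G_t,z'-z\rangle$ is the line integral from $z$ to $z'$, along the polygon, of the field equal to $G_j-G_t$ on its $j$th segment. The three estimates therefore give
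\[
|f(z')-f(z)-\langle g(z),z'-z\rangle|\le C\bar s^{-1/8}\|z'-z\|^2,\qquad \|g(z')-g(z)\|\le C\bar s^{-3/16}\|z'-z\| .
\]
For large $s_0$, both coefficients are at most $1/8$. Since $\frac18+\frac1{16}+\frac1{256}\le\frac14$, condition \eqref{eq:wells} holds for both orderings of $z$ and $z'$.

\paragraph{Step 4: the loss is bounded below.}
We have $f_t=\int_{s_0}^{s_t}\varphi(s)\,ds$, where $\varphi(s)=\langle G_j,X'(s)\rangle$ for $s\in(s_{j-1},s_j]$. By \eqref{eq:disc} and the definition of $G$,
\[
\varphi(s)=-U(U+\omega)\frac{X_1^2}{s^2}+\mathcal O(s^{2\alpha-17/8}).
\]
If $\alpha<1/2$, then $\varphi$ is integrable and $f_t$ is bounded.

Otherwise $-U(U+\omega)=U^2-\bar vU$. Since $U^2=m^2=\alpha\bar v$ off the ramps, the mean of this function on $I_n$ is
\[
m^2+\mathcal O(n^{-1/2})-\bar v(\alpha-n^{-1/8})=\bar vn^{-1/8}+\mathcal O(n^{-1/2}).
\]
On $I_n$, the factor $X_1^2/s^2$ is of order $n^{4\alpha-4}$ and varies by a factor $1+\mathcal O(1/n)$. For large $n$ we obtain
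\[
\int_{I_n}\varphi\ge n^{4\alpha-3}\big(cn^{-1/8}-Cn^{-1/4}\big)\ge c'n^{4\alpha-25/8}.
\]
The integral over any part of $I_n$ is at least $-Cn^{4\alpha-3}$. For large $n$ this is outweighed by the blocks with indices in $[n/2,n)$, which together contribute at least $cn^{4\alpha-17/8}$. So $\inf_tf_t>-\infty$ in this case too.

The vectors $G_t$ and $x^t-x^{t-1}$ are bounded, because $\alpha\le1$ and $\eta_t\le1$. By \eqref{eq:below}, the extension $F$ is bounded below.

\paragraph{Step 5: scaling.}
Without clipping, the algorithm run on $F$ from $x^0$ follows the iterates of Step 2. By \eqref{eq:curve} and \eqref{eq:disc},
\[
\|\nabla F(x^t)\|=\|G_{t+1}\|\ge cs_t^{\alpha-1}\qquad\text{for all }t\ge0 .
\]
For $\theta>0$, replace $F$ by $\theta^2F(\cdot/\theta)$ and $x^0$ by $\theta x^0$. This preserves the smoothness constant, multiplies all iterates and gradients by $\theta$, and multiplies $V_0$ by $\theta^2$. The vectors $G_t+w_tx_k^t$ are uniformly bounded. For small $\theta$, clipping is therefore never active and $V_0\le\Delta$. \qed

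\subsection{Proof of Proposition~\ref{prop:sep}}
Increasing $s_0$ only shrinks the intervals $[0,b/s_t]$, so we may take $s_0$ large. By the two scalings in Appendix~\ref{app:lower}, we may assume $L=1$ and $A=(1+b)/2$. Below, $o(1)$ denotes a quantity that tends to zero as $s_0\to\infty$, uniformly in $s\ge s_0$.

Put $\alpha=1$ and $m=(b-1)/4$. Define $U$ and $X$ as in Step 1, except that $U$ now has the levels $-m$ and $1+m$, and has mean exactly $1$ on each block. Then $X/s=(1,0)+o(1)$ and $X'=(U,0)+o(1)$. Let $\omega(s)$ be the larger solution of $\|X'+\omega X/s\|=A$. It satisfies
\[
\omega=A-U+o(1)\in[m/2,\ b-m/2].
\]
This root is simple, uniformly in $s$, so it is a Lipschitz function of $(X',X/s)$. Hence $|\omega'|\le Cs^{-1/4}$ and \eqref{eq:curve} holds. Moreover, $G=(-A,0)+o(1)$.

Substitute $w_t=\tilde\omega/s_t$ in \eqref{eq:Gt}. The resulting vector is continuous in $\tilde\omega$, and uniformly for $\tilde\omega\in[0,b]$ it equals
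\[
-X'(s_t)-\tilde\omega X(s_t)/s_t+\mathcal O(\eta_ts_t^{-1/4}).
\]
The norm of the main term equals $A$ at $\tilde\omega=\omega(s_t)$, and has derivative $1+o(1)$ nearby. By the intermediate value theorem, some $\tilde\omega=\omega(s_t)+\mathcal O(\eta_ts_t^{-1/4})$ in $[0,b]$ gives $\|G_t\|=A$. We use this value to define $w_t$. Then \eqref{eq:disc} still holds.

Let $N_0=2(1+m)^2/m^2$. Let $N(s)\in[1,N_0]$ be the affine function of $U(s)$ that equals $1$ at the level $1+m$ and $N_0$ at the level $-m$. In the definitions of $f$ and $g$, replace $G_t$ by $N(s_t)G_t$. Since $\clip(N(s_t)G_t)=G_t$, the update \eqref{eq:base} produces the iterates of Step 2. The field $NG$ and the vectors $N(s_t)G_t$ satisfy the bounds \eqref{eq:curve} and \eqref{eq:disc}, so Step 3 applies unchanged.

In Step 4 the integrand becomes $\varphi=-A\,N(s)U(s)+o(1)$. Since $U$ has mean $1$, the level $-m$ occupies a fraction $m/(1+2m)+o(1)$ of each block. The mean of $-NU$ on a block is therefore
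\[
\frac{N_0m^2-(1+m)^2}{1+2m}+o(1)\ge\frac12 .
\]
Each full block $I_n$ thus contributes at least $cn$ to $f_t$, and a partial block contributes at least $-Cn$. So $f_t$ is bounded below, and by \eqref{eq:below} so is the extension $F$. Finally, $\|\nabla F(x^t)\|=N(s_{t+1})A\ge A$ for all $t$. \qed

\end{document}
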